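# Sharing the Synapses: A Min-Cut Law for Cooperativeness in Optimally Decoded Associative Memories at Low Dataset Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica-symmetric computations predict that the layers of a multidirectional associative memory share one retrieval region, even when trained on datasets of different quality. We ask whether this *cooperativeness* belongs to the Hebbian synapses themselves, whatever procedure reads them. We work at leading order for small dataset entropies, with either Gaussian large-dataset couplings or finite datasets read at the precision of their own noise. For any synaptic graph and any heterogeneous noise levels, we prove that the information carried by the synapses is the value of a minimum cut. In a layered network this gives each layer a sharp threshold. Below it an optimal decoder reconstructs the archetypes without a cue, and above it retrieval fails even with perfect cues on all other layers. The thresholds form the egalitarian solution of a convex cooperative game. Three equal, fully interconnected supervised layers with entropies $\rho_1\le\rho_2\le\rho_3$ share one threshold exactly when $\rho_2\ge\rho_3^4$ on the logarithmic scale.

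## 1 Introduction

Since Hopfield's work [1], the capacity of an associative memory has usually been measured through the relaxation of its neurons. The same holds for Kosko's two-layer network [2] and for the three-directional associative memory (TAM) [3]. Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [4, 5] trained the TAM on noisy examples. Under replica symmetry they found that layers with different dataset entropies lose retrieval together. They named the effect cooperativeness, and read it as an optimal redistribution of capacity in which strong layers give something up for weak ones.

This reading raises three questions. What is being redistributed? In which sense is the outcome optimal? How unequal can the datasets be before cooperation ends? We answer them for the optimal decoder of the synapses, in the limit of small dataset entropies.

The shared resource is synaptic precision. A synapse with relative noise variance $\Delta$ holds about $\frac12\log_2(1/\Delta)$ bits, which can serve either of its two neurons. Comparing the total with the number of archetype bits gives a global counting bound. With three or more layers this bound need not be the threshold of any layer. We prove that the correct law is a minimum cut, and that the layers divide the bits as evenly as the architecture allows.

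Sussmann [6] showed that noiseless Hebbian weights determine order $N/\log N$ random patterns. At extensive load, reading the weights is a matrix factorization problem. It has been studied through decimation [7] and through mean-field theory and simulations [8], which predict a factorization transition for a single homogeneous layer. Algorithms for reconstructing patterns from Hebbian tensors appear in [9]. The recent formula for the Hopfield free energy [10] concerns the neural Gibbs measure. None of these works determines which layers of a heterogeneous network can be recovered.

Our proof makes no replica-symmetric assumption. It combines an interpolation in load and precision, the symmetry that flips one bit of one archetype, and a decomposition of any law on the hypercube into nearly Gaussian pieces. Section 2 states the results, and the Appendices contain the proofs.

## 2 The Hebbian protocols under optimal decoding

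Consider $N$ neurons, a set $E$ of synapses $e=\{i,j\}$, and $K$ archetypes with independent uniform entries $\xi_i^\mu=\pm1$. We write $\xi_i$ for the $K$ entries of neuron $i$, and $\xi^\mu$ for archetype $\mu$. The noiseless couplings are
$$G_{ij}=K^{-1/2}\,\xi_i\cdot\xi_j .$$
As in [4], the network sees $M$ examples $\eta_i^{\mu,a}=\pm1$ of each archetype. They are conditionally independent, with mean $r_i\xi_i^\mu$. The dataset entropies are
$$\rho_i=\frac{1-r_i^2}{Mr_i^2},\qquad \rho_{ij}=\frac{1-r_i^2r_j^2}{Mr_i^2r_j^2}.$$
Put $\bar\eta_i^\mu=(Mr_i)^{-1}\sum_a\eta_i^{\mu,a}$. Up to known factors, which do not matter to a decoder, the two protocols give
$$J^{\rm sup}_{ij}=\frac{\bar\eta_i\cdot\bar\eta_j}{\sqrt K},\qquad J^{\rm unsup}_{ij}=\frac{1}{\sqrt K\,Mr_ir_j}\sum_{\mu,a}\eta_i^{\mu,a}\eta_j^{\mu,a}.\tag{1}$$
The noise level $\Delta_{ij}=\mathbb E(J_{ij}-G_{ij})^2$ equals $\rho_i+\rho_j+\rho_i\rho_j$ in the first case and $\rho_{ij}$ in the second. We treat two settings, in which all the variables $\chi$ are independent standard Gaussians.

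**(G) Gaussian large-dataset couplings.** For $0\le\rho_i\le1$ and $\tau_{ij}\ge0$,
$$J_{ij}=K^{-1/2}(\xi_i+\sqrt{\rho_i}\,\chi_i)\cdot(\xi_j+\sqrt{\rho_j}\,\chi_j)+\sqrt{\tau_{ij}}\,\chi_{ij},$$
and $\Delta_{ij}=\rho_i+\rho_j+\rho_i\rho_j+\tau_{ij}$. The choices $\tau_{ij}=0$ and $\tau_{ij}=(M-1)\rho_i\rho_j$ reproduce the conditional means and covariances of the two protocols.

**(F) Finite datasets read at finite precision.** Here $J_e$ is either coupling in (1), plus a read-out noise $\sqrt{\Delta_e}\,\chi_e$.

Information is measured in nats. Define the precision $b_e=\frac12\ln(1/\Delta_e)$ and the cut value
$$\Phi(K)=\min_{S\subseteq[N]}\Big\{K|S|\ln2+\sum_{e\in E,\ e\not\subseteq S}b_e\Big\}.\tag{2}$$
The expression in braces is the cost of describing $J$ by listing the archetypes on $S$ and then every synapse that they leave undetermined. No description is substantially shorter.

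**Theorem 1 (min-cut law).** *Let $C\ge2$ and $\varepsilon>0$. Suppose that $\lambda\ge\lambda_0(C,\varepsilon)$ and $N\ge N_0(C,\varepsilon,\lambda)$. For every graph $E$, all noise levels $e^{-2\lambda}\le\Delta_e\le1$ and all $2N\le K\le C\lambda N$, in settings (G) and (F),*
$$|I(\xi;J)-\Phi(K)|\le\varepsilon\lambda N^2 .$$
*The lower bound on $I(\xi;J)$ holds for every random array $J$ with $\mathbb E(J_e-G_e)^2\le C\Delta_e$ for all $e$.*

Now divide the neurons into a fixed number of layers, with $N_A/N\to n_A>0$. Two distinct layers are either completely linked or not linked, there are no synapses inside a layer, and all noise parameters depend only on the layers. For linked layers assume
$$\Delta_{AB}=\rho^{\,a_{AB}+o(1)}\quad(\rho\to0),\qquad a_{AB}>0,$$
and put $a_{AB}=0$ otherwise. The load is
$$K/N\to\tfrac{\kappa}{2}\log_2(1/\rho),\qquad\kappa>0.$$
We always let $N\to\infty$ first and $\rho\to0$ afterwards. For a set $S$ of layers let
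$$n(S)=\sum_{A\in S}n_A,\qquad W(S)=\sum_{\{A,B\}\subseteq S}a_{AB}n_An_B .$$
The function $W$ is supermodular: the gain from adding a layer increases with the set to which it is added. We use the following classical construction [11].

**Lemma 1.** *Let $g$ be supermodular on the subsets of a finite set with positive weights $n_A$, and let $g(\emptyset)=0$. Starting from $S_0=\emptyset$, let $S_l$ be a largest set $S\supsetneq S_{l-1}$ maximizing*
$$\frac{g(S)-g(S_{l-1})}{n(S\setminus S_{l-1})},$$
*and let $v_A$ be this maximum for $A\in S_l\setminus S_{l-1}$. Then $\sum_{A\in T}n_Av_A\ge g(T)$ for every $T$, with equality when $T$ is an upper level set of $v$.*

*Proof.* The maxima decrease strictly because each $S_l$ is largest. Hence the $S_l$ are the upper level sets, and equality on them telescopes. By supermodularity,
$$g(T\cap S_l)-g(T\cap S_{l-1})\le g\big((T\cap S_l)\cup S_{l-1}\big)-g(S_{l-1})\le\sum_{A\in T\cap S_l\setminus S_{l-1}}n_Av_A .$$
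Sum over $l$. ∎

Let $(\kappa_A)$ be the vector that Lemma 1 assigns to $g=W$, and let $S_\kappa=\{A:\kappa_A>\kappa\}$. The order parameter is the best Mattis magnetization attainable from the synapses alone:
$$m_A=\sup_{\hat\xi}\ \mathbb E\,\frac1K\sum_{\mu}\max_{\nu\le K}\frac{|\xi_A^\mu\cdot\hat\xi_A^\nu(J)|}{N_A}.$$
The supremum runs over all decoders, possibly randomized, that output $K$ binary vectors.

**Theorem 2 (phase diagram).** *In settings (G) and (F), let $\kappa$ differ from every $\kappa_A$.*

1. *If $\kappa<\kappa_A$, then $m_A\to1$. Moreover, on each connected component of $S_\kappa$, a sample from the posterior law of $\xi$ given $J$ equals $\xi$ up to one signed permutation of the archetypes and a vanishing expected fraction of errors.*
2. *If $\kappa>\kappa_A$, then $m_A\to0$. Moreover,*
$$N^{-1}I\big(\xi_A^1\,;\,J,(\xi_B^1)_{B\ne A}\big)\to0,$$
*so retrieval fails even with perfect cues on all other layers.*

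*Part 1 also holds for the couplings (1) without read-out noise.*

Since one permutation serves a whole component, the associations between its layers are recovered too. The thresholds obey the following rules.

**Corollary 3 (law of cooperativeness).**

1. *Capacity is conserved: $\sum_An_A\kappa_A=W(\mathrm{all})$. Every coalition receives at least its own synaptic precision: $\sum_{A\in S}n_A\kappa_A\ge W(S)$.*
2. *Among all vectors with these two properties, $(\kappa_A)$ minimizes $\sum_An_A\varphi(\kappa_A)$ for every convex $\varphi$.*
3. *Increasing any $a_{BC}$, in particular by adding a link, lowers no $\kappa_A$.*
4. *All layers share one threshold if and only if $W(S)/n(S)\le W(\mathrm{all})$ for every nonempty $S$.*

*Proof.* Parts 1 and 4 follow from Lemma 1 and $n(\mathrm{all})=1$.

If $(x_A)$ has the two properties, then for every real $\kappa$
$$\sum_An_A(x_A-\kappa)_+\ge W(S_\kappa)-\kappa n(S_\kappa)=\sum_An_A(\kappa_A-\kappa)_+ .$$
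The two vectors have the same mean, so this proves part 2.

For generic $\kappa$, Lemma 1 shows that $S=S_\kappa$ is the unique minimizer of the submodular function $c=\kappa n-W$. Let $c'$ and $S'$ correspond to the increased exponents. Then
$$c'(S\cup S')-c'(S')\le c(S\cup S')-c(S')\le c(S)-c(S\cap S')\le0 .$$
Hence $S\subseteq S'$, which proves part 3. ∎

Parts 1 and 2 identify the thresholds with the Dutta–Ray egalitarian solution [12] of the convex game $W$. Part 3 shows that, under optimal decoding, a strong layer loses nothing by being linked to a weak one.

Consider the supervised TAM with three equal layers and all three links. Let $\rho_A=\rho^{a_A}$ with $\rho_1\le\rho_2\le\rho_3$, where $\rho_1=0$ is allowed. Then $a_{12}=a_2$ and $a_{13}=a_{23}=a_3$. At leading order, the critical values of $K/N_1$ are as follows.

| Datasets | Layers 1 and 2 | Layer 3 |
|---|---|---|
| $\rho_2\ge\rho_3^4$ | $\frac16\log_2\frac1{\rho_2\rho_3^2}$ | $\frac16\log_2\frac1{\rho_2\rho_3^2}$ |
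| $\rho_2<\rho_3^4$ | $\frac14\log_2\frac1{\rho_2}$ | $\log_2\frac1{\rho_3}$ |

With homogeneous entropies the common value is $\frac12\log_2(1/\rho_3)$. Improving the first two datasets raises the threshold of the third layer, although its own data are unchanged. That threshold can double, and at that point cooperation ends. Improving only one of three equal datasets has no effect at this order.

## 3 Conclusion

Under optimal decoding and at low dataset entropy, cooperativeness is a property of the Hebbian synapses. The layers share a conserved amount of precision, they share it in the most even feasible way, and they separate when a coalition is denser in precision than the whole network.

The results hold at leading order in $\log(1/\rho)$. They neither confirm nor contradict the diagrams of [4], which concern the neural dynamics at fixed entropy. We give no efficient algorithm for posterior sampling, and the impossibility statements do not cover finite datasets read with infinite precision.

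## A Nearly Gaussian components of a law on the hypercube

We write $\|\cdot\|_F$ for the Frobenius norm. For a law $\nu$ on $\{\pm1\}^n$ with $n\le N$, let $m_\nu$ and $\Sigma_\nu$ be its mean and covariance. For $s\sim\nu$ put $\zeta=s-m_\nu$ and $y=\zeta/N^{1/4}$.

Call $\nu$ *$\alpha$-concentrated* if $\frac\alpha2|m_{\nu'}-m_\nu|^2\le \mathrm{KL}(\nu'\|\nu)$ for all $\nu'$. By the Gibbs variational principle, this gives $\mathbb Ee^{h\cdot\zeta}\le e^{|h|^2/2\alpha}$. In particular $\|\Sigma_\nu\|_{\rm op}\le1/\alpha$. Since $|\zeta|^2\le4N$, an independent copy $y'$ satisfies
$$\mathbb Ee^{\theta y\cdot y'}\le e^{2\theta^2/\alpha}.\tag{3}$$
Polynomials carry the Fischer product $\langle P,Q\rangle=P(\partial)Q(0)$, with norm $\|P\|$. In bounded degree, $\|PQ\|\le C\|P\|\|Q\|$ with $C$ independent of the dimension.

**Lemma 2.** *For each $\alpha>0$ there are classes $\mathcal Q_N$ of $\alpha$-concentrated laws with the following properties as $N\to\infty$.*

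*(a) Every random $s\in\{\pm1\}^n$, $n\le N$, admits a finite-valued label $\Theta$ with $I(s;\Theta)\le2\alpha N$. All conditional laws given $\Theta$ are $\alpha$-concentrated, and they lie in $\mathcal Q_N$ with probability $1-o(1)$, uniformly in the law of $s$.*

*(b) For each $d$, we have $\operatorname{Var}P(y)\to0$ uniformly over $\nu\in\mathcal Q_N$, $\deg P\le d$ and $\|P\|\le1$.*

*(c) For each $d$, we have $\|\mathbb E\zeta^{\otimes d}-\mathbb Eg^{\otimes d}\|_F=o(N^{d/4})$ uniformly over $\nu\in\mathcal Q_N$, where $g\sim\mathcal N(0,\Sigma_\nu)$.*

Entropy-efficient decompositions that control the covariance are due to Eldan [13]. Step 2 below is an energy increment, as in regularity lemmas.

*Proof. Step 1: concentration.* Among all decompositions of the law of $s$, maximize
$$\tfrac\alpha2\,\mathbb E|m_\Theta-\mathbb Es|^2-I(s;\Theta).$$
A finite maximizer exists by compactness and Carathéodory's theorem. The maximum is nonnegative, so
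$$I(s;\Theta)\le\tfrac\alpha2\,\mathbb E|m_\Theta-\mathbb Es|^2\le\alpha N/2.\tag{4}$$
Split a component as $\nu=t\nu'+(1-t)\nu''$, with $\nu'\ll\nu$. Per unit weight of $\nu$, the objective changes by $t[\frac\alpha2|m_{\nu'}-m_\nu|^2-\mathrm{KL}(\nu'\|\nu)]+O(t^2)$. Thus every component is $\alpha$-concentrated.

*Step 2: small variances.* Write $F(h)=\mathbb Ee^{h\cdot y}=\sum_dF_d(h)$ in homogeneous parts. Then
$$\mathbb EP(y)=\langle P,F\rangle,\qquad\|F_d\|^2=\mathbb E(y\cdot y')^d/d! .$$
By (3), polynomials of bounded degree and norm therefore have bounded fourth moments. Fix a degree $d_0$ and set
$$\Psi(\nu)=\sum_{d\le d_0}\|F_d\|^2=\sup_{\deg Q\le d_0}\{2\mathbb EQ(y)-\|Q\|^2\}\le e^{2/\alpha}.$$

Fix an integer $r$ and let $\alpha_j=\alpha(2-j/r)$. Start from Step 1 with parameter $\alpha_0$. At stage $j<r$, for each component $\nu$, choose $P$ of degree at most $d_0$ and norm at most one that maximizes $t_\nu=\mathbb E|P(y)-\mathbb EP(y)|$. Reveal the sign $\sigma$ of $P-\mathbb EP$, and decompose both resulting laws by Step 1 with parameter $\alpha_{j+1}$.

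Let $I'$ be the information in this refinement of $\nu$, and $D$ the mean squared displacement of the mean. Concentration and (4) give
$$\tfrac{\alpha_j}2D\le I'\le\ln2+\tfrac{\alpha_{j+1}}2D .$$
So $D$ and $I'$ are bounded independently of $N$.

Let $Q_\sigma=F_{\le d_0}+\sigma t(P-\mathbb EP)$. We have $\langle F_{\le d_0},P-\mathbb EP\rangle=0$ and $\|P-\mathbb EP\|\le c:=1+e^{1/\alpha}$. The choice $t=t_\nu/c^2$ therefore gives
$$\mathbb E\big[2Q_\sigma(y)-\|Q_\sigma\|^2\big]\ge\Psi(\nu)+t_\nu^2/c^2 .$$
Recentring a new component translates $y$ by a vector of norm $o(1)$, except with probability $o(1)$. Such a translation changes $\|Q_\sigma\|$ by $o(1)$, and the exceptional components contribute $o(1)$ by Cauchy–Schwarz. Hence the mean of $\Psi$ increases by at least $\mathbb Et_\nu^2/c^2-o(1)$.

At some stage we thus have $\mathbb Et_\nu^2\le c^2e^{2/\alpha}/r+o(1)$. The total information is at most $\alpha N+O(1)$. Bounded fourth moments turn small $t_\nu$ into small variances. Letting $d_0$ and $r$ grow slowly enough with $N$ defines classes satisfying (a) and (b).

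*Step 3: (b) implies (c).* Take any sequence $\nu\in\mathcal Q_N$ and write $\ln F=\sum_{d\ge2}\mathsf C_d$ as a formal series. Each $\|\mathsf C_d\|$ is bounded. For a bihomogeneous polynomial $B(h,h')$ define
$$|B|_*=\sup_{\|P\|,\|Q\|\le1}P(\partial_h)Q(\partial_{h'})B(0,0).$$
Up to a constant depending on the degrees, this is the operator norm of the coefficient matrix of $B$. The matrix of a product is a tensor product compressed by symmetrizing projections. Hence $|BB'|_*\le C|B|_*|B'|_*$.

Let $R=F(h+h')-F(h)F(h')$. Then $P(\partial_h)Q(\partial_{h'})R(0,0)=\operatorname{Cov}(P(y),Q(y))$. By (b), every bihomogeneous part of $R$ is $o(1)$ in $|\cdot|_*$. The same is then true of
$$\ln F(h+h')-\ln F(h)-\ln F(h')=\ln\Big(1+\frac{R}{F(h)F(h')}\Big).$$
Consequently $\langle PQ,\mathsf C_d\rangle=o(1)$ for homogeneous $P,Q$ of positive degrees and bounded norms. Since $F_d-\mathsf C_d$ is a sum of such products, $\mathbb E\mathsf C_d(y)=\|\mathsf C_d\|^2+o(1)$.

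Evaluate Euler's identity $dF_d=\sum_jj\,\mathsf C_jF_{d-j}$ at $y$, take expectations and use (b):
$$d\|F_d\|^2=\sum_jj\|\mathsf C_j\|^2\|F_{d-j}\|^2+o(1).$$
Along a subsequence let $\|\mathsf C_j\|^2\to c_j$ and $\|F_d\|^2\to f_d$. The recursion says that $\sum_df_d\theta^d=\exp\sum_jc_j\theta^j$ as formal series. All coefficients are nonnegative, so the identity holds for every $\theta>0$. By (3) and Fatou's lemma, $\sum_jc_j\theta^j\le2\theta^2/\alpha$. Letting $\theta\to\infty$ forces $c_j=0$ for $j\ge3$. Hence $\|F_d-(e^{\mathsf C_2})_d\|\to0$, which is (c). ∎

**Lemma 3.** *The following hold uniformly over $\nu,\nu'\in\mathcal Q_N$.*

*(a) Fix $r$ and $C$. Let the family $(x^0,\dots,x^r)$ be independent of $\zeta$, with $\mathbb Ee^{h\cdot x^a}\le e^{C|h|^2}$ for each $a$. Given this family, the bounded-Lipschitz distance between the laws of $(\zeta\cdot x^a/\sqrt N)_a$ and $(g\cdot x^a/\sqrt N)_a$ tends to zero in probability.*

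*(b) Fix $\varepsilon,t>0$. Let $s\sim\nu$ and $s'\sim\nu'$ be independent, and let $D$ be a diagonal sign matrix. If $\mathcal V=\operatorname{tr}(D\Sigma_\nu D\Sigma_{\nu'})/N\ge\varepsilon$, then*
$$\mathbb P(|s\cdot Ds'|\le t\sqrt N)\le C_0t/\sqrt\varepsilon+o(1),$$
*where $C_0$ is an absolute constant.*

*Proof.* (a) A conditional moment of order $d$ differs from its Gaussian value by $N^{-d/2}\langle B,X\rangle$. Here $\|B\|_F=o(N^{d/4})$ and $X=x^{a_1}\otimes\dots\otimes x^{a_d}$. Using an independent copy $\tilde x$ of the family,
$$\|\mathbb E\,X\otimes X\|_F^2=\mathbb E\prod_l(x^{a_l}\cdot\tilde x^{a_l})^2=O(N^d).$$
The mean square of the difference is thus at most $N^{-d}\|B\|_F^2\,O(N^{d/2})=o(1)$. The Gaussian covariances are tight, so the method of moments applies.

(b) Write $s\cdot Ds'/\sqrt N=\ell(y)+\ell'(y')+y\cdot Dy'$ with $\ell,\ell'$ affine. For fixed $\theta$ let $\phi=e^{\mathrm i\theta\ell(y)}$ and $\phi'=e^{\mathrm i\theta\ell'(y')}$. By duality, Lemma 2(b) gives
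$$\|\mathbb E\phi\,y^{\otimes d}-\mathbb E\phi\,\mathbb Ey^{\otimes d}\|_F=o(1).$$
Together with Lemma 2(c), this yields
$$\mathbb E\,\phi\phi'(y\cdot Dy')^d=\mathbb E\phi\,\mathbb E\phi'\,\mathbb E(g\cdot Dg'/\sqrt N)^d+o(1).$$
The covariances have bounded operator norm, so the last moments are those of $\mathcal N(0,\mathcal V)$ up to $o(1)$. The bound (3) also holds for $y\cdot Dy'$, which lets us sum the exponential series. The characteristic function therefore has modulus at most $e^{-\theta^2\mathcal V/2}+o(1)$. Conclude with Esseen's inequality, $\mathbb P(|X|\le t)\le Ct\int_{|\theta|\le1/t}|\mathbb Ee^{\mathrm i\theta X}|\,d\theta$. ∎

The next lemma is a stable form of the bound $2^r$ on the number of cube vertices in an $r$-dimensional subspace [14].

**Lemma 4.** *If a law on $\{\pm1\}^n$ has $d$ covariance eigenvalues below $\varepsilon$, its entropy is at most $(n-d)\ln2+o_\varepsilon(1)\,n$, where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.*

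*Proof.* Let $\sigma_j^2$ be the mean squared error of the best affine prediction of coordinate $j$ from the earlier ones. Factor $\det(\Sigma+\varepsilon I)$ into successive prediction errors and use $\operatorname{tr}\Sigma\le n$:
$$\sum_j\ln(1+\sigma_j^2/\varepsilon)\le\ln\det(I+\Sigma/\varepsilon)\le(n-d)\ln(1/\varepsilon)+2n .$$
With $\theta=1/\ln(1/\varepsilon)$, at most $n-d+o_\varepsilon(1)n$ indices have $\sigma_j^2\ge\theta$. Every other coordinate can be guessed from its predecessors with error probability at most $\theta$. Apply Fano's inequality and the chain rule. ∎

We will also use the standard change-of-measure bound
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.\tag{5}$$

## B Flipping one bit of one archetype

Fix an integer $m$ and suppose that every $b_e$ belongs to $\{\lambda/m,2\lambda/m,\dots,\lambda\}$. For $k\le K$ and $t\in[0,1]$ consider
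$$Y_{ij}=\frac{e^{tb_{ij}}}{\sqrt K}\sum_{\mu\le k}\xi_i^\mu\xi_j^\mu+Z_{ij},\qquad\{i,j\}\in E,\tag{6}$$
with independent standard Gaussian $Z_{ij}$. Let $Y_i$ and $Z_i$ collect the entries incident to $i$, and let $Y_{-i}$ collect the other entries of $Y$. Define
$$p_e=\mathbb E\big(\mathbb E[Z_e|Y]\big)^2,\qquad f(T)=I(\xi_T^k;Y)/\ln2 .$$
The entries of $\xi^k$ are independent, so $f$ is supermodular, with one-point increments in $[0,1]$. Call neuron $i$ *$\Lambda$-good* at $(k,t)$ if
$$I(\xi^k;Y_i|Y_{-i})\le\Lambda,\qquad\mathbb E\|\operatorname{Cov}(Z_i|Y)\|_F^2\le N^{3/2}.$$

The next estimate says that the noise on a group of synapses can be identified only to the extent that the archetype is known at their far ends.

**Proposition 5.** *Fix $C,m,\delta,\Lambda,\varepsilon'$. Let $\lambda$ be large enough, and then $N$ large enough. Suppose that $\lambda N/C\le K\le C\lambda N$, that $t\ge\delta$, and that $i$ is $\Lambda$-good. Let $T$ be a set of neighbours of $i$ with a common precision $b_{ij}=\beta$. Let $U$ be disjoint from $T$ and contain all other neighbours of precision at least $\beta$. Then*
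$$\sum_{j\in T}p_{ij}\le f(T\cup U)-f(U)+\varepsilon'N .$$

*Proof.* By supermodularity we may take $U$ to consist of exactly those neighbours. Let $R$ be the set of remaining neighbours; their precisions are at most $\beta-\lambda/m$. Fix a small $\varepsilon$. Below, $o(1)$ refers to $N\to\infty$ at fixed $\lambda$, along an arbitrary sequence of admissible data.

Apply Lemma 2 with $\alpha=\varepsilon$ to the law of $\xi^k_{T\cup R}$ given $(Y_{-i},\xi_U^k)$. Draw the label $\Theta$ from these variables with fresh randomness. Let $\zeta$ and $\Sigma$ be the centred vector and the covariance of the resulting component.

Put $x=\xi_i^k$ and $\omega=(x,\xi^k_{T\cup U\cup R},\Theta)$. Let $\mathbb P$ be the true law. Let $\mathbb Q$ have the same laws of $(Y_{-i},\omega)$ and $(Y_{-i},Y_i)$, but make $\omega$ and $Y_i$ independent given $Y_{-i}$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Lambda$.

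*Step 1: the flip barely changes the density.* Let $u_j=e^{tb_{ij}}\xi_j^k/\sqrt K$ for the neighbours $j$ of $i$. The norm $|u|$ is deterministic and bounded in $N$. Let $q(\cdot)$ be the density of $Y_i$ given $Y_{-i}$, and let $q(\cdot|\omega)$ be its density given also $\omega$.

The sign $x$ is independent of $(Y_{-i},\xi^k_{T\cup U\cup R},\Theta,Y_i-xu)$. Therefore the map $(x,Y_i)\mapsto(-x,Y_i-2xu)$ preserves both $\mathbb P$ and the value of $q(Y_i|\omega)$. Also $\mathbb E|\ln(q(Y_i|\omega)/q(Y_i))|\le\Lambda+2$. It follows that
$$X:=\ln\frac{q(Y_i-2xu)}{q(Y_i)}\quad\text{satisfies}\quad\mathbb E_{\mathbb P}|X|\le2\Lambda+4.\tag{7}$$

*Step 2: under $\mathbb Q$, the variable $X$ has a Gaussian summand.* Let $z,z^1,z^2,\dots$ be independent samples from the law of $Z_i$ given $Y$. Write $\langle\cdot\rangle$ for the average over $z$, and $\hat z=\langle z\rangle$. Bayes' formula gives
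$$e^X=\langle e^{2xu\cdot z-2|u|^2}\rangle .$$
Write $2xu=u_0+u_1$, where $u_1=2x\mathsf A\zeta/\sqrt K$ and $\mathsf A=\operatorname{diag}(e^{tb_{ij}})_j$. Here $\zeta$ and $\Sigma$ are extended by zero on $U$. The vector $u_0$ is determined by $\mathcal G=(Y_{-i},x,\xi_U^k,\Theta)$. Then
$$X=u_1\cdot\hat z+\ln\psi,\qquad\psi=\langle e^{u_0\cdot z+u_1\cdot(z-\hat z)-2|u|^2}\rangle .$$

Under $\mathbb Q$ and given $\mathcal G$, the vector $\zeta$ is independent of $(Y_i,z^1,z^2,\dots)$. Each $z^a$ is marginally standard Gaussian, and $\mathbb Ee^{h\cdot\hat z}\le e^{|h|^2/2}$ by Jensen's inequality.

Let $\psi_r$ be the empirical version of $\psi$ over $z^1,\dots,z^r$. The preceding facts give $\mathbb E_{\mathbb Q}(\psi_r-\psi)^2\le C_\lambda/r$, while $\psi\ge e^{u_0\cdot\hat z-2|u|^2}$. Hence $\mathbb Q(|\ln\psi_r-\ln\psi|>1)\to0$ as $r\to\infty$, uniformly in $N$.

Fix $r$ and condition on $(\mathcal G,Y_i,z^1,\dots,z^r)$. By Lemma 3(a), the variables $u_1\cdot\hat z$ and $u_1\cdot(z^a-\hat z)$ are asymptotically jointly Gaussian. The covariance of $u_1$ is $\Xi=4\mathsf A\Sigma\mathsf A/K$, which has operator norm $O(1/N)$. Since $i$ is good,
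$$\big\langle(\hat z^{\mathsf T}\Xi(z-\hat z))^2\big\rangle\le\|\operatorname{Cov}(Z_i|Y)\|_{\rm op}\,|\Xi\hat z|^2\to0$$
in probability. Thus $u_1\cdot\hat z$ is asymptotically independent of the other variables, and has variance $\mathcal V=\hat z^{\mathsf T}\Xi\hat z$. Moreover, $\ln\psi_r$ is a Lipschitz function of those other variables. Letting $N\to\infty$ and then $r\to\infty$, we obtain for all $L,V>0$
$$\mathbb Q(|X|\le L,\ \mathcal V\ge V)\le(L+2)/\sqrt V+o(1).$$

Choose $L$ using (7), and then $V$ using (5). This gives
$$\mathbb P(\mathcal V\ge V)\le2\varepsilon+o(1),\tag{8}$$
where $V$ depends on $\Lambda$ and $\varepsilon$ but not on $\lambda$.

*Step 3: counting directions.* Suppose that $\mathcal V<V$ and $|\hat z|^2\le N/\varepsilon$. Let $\Sigma_T$ be the $T$-block of $\Sigma$. The triangle inequality and $\|\Sigma\|_{\rm op}\le1/\varepsilon$ give
$$(\hat z_T^{\mathsf T}\Sigma_T\hat z_T)^{1/2}\le e^{-t\beta}\sqrt{VK}+e^{-t\lambda/m}\sqrt N/\varepsilon\le\varepsilon\sqrt N$$
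for large $\lambda$. Let $\Pi$ project onto the eigenvectors of $\Sigma_T$ with eigenvalue below $\varepsilon$, and let $d$ be its rank. Then $|(I-\Pi)\hat z_T|^2\le\varepsilon N$.

Under $\mathbb Q$, the Gaussian vector $z$ is independent of $\Pi$. Jensen's inequality gives
$$\mathbb E_{\mathbb Q}(|\Pi\hat z_T|^2-d)_+\le\mathbb E_{\mathbb Q}(|\Pi z_T|^2-d)_+\le\sqrt{2N}.$$
By (5), $\mathbb P(|\Pi\hat z_T|^2>d+\varepsilon N)\to0$. Combining this with (8), we have $|\hat z_T|^2\le d+2\varepsilon N$ outside an event of probability $3\varepsilon+o(1)$. Since $\mathbb E|\hat z|^4\le3N^2$,
$$\sum_{j\in T}p_{ij}=\mathbb E|\hat z_T|^2\le\mathbb Ed+O(\sqrt\varepsilon)N .$$
Finally, Lemmas 4 and 2(a) give
$$\mathbb Ed\,\ln2\le|T|\ln2-H(\xi_T^k|Y_{-i},\xi_U^k,\Theta)+o_\varepsilon(1)N\le I(\xi_T^k;Y|\xi_U^k)+o_\varepsilon(1)N .$$
The last information equals $[f(T\cup U)-f(U)]\ln2$. Take $\varepsilon$ small. ∎

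## C Proof of Theorem 1

### Lower bound

We may assume $K\ge\varepsilon\lambda N$, since otherwise $\Phi(K)\le\varepsilon\lambda N^2$. It suffices to obtain an error $O(\varepsilon)\lambda N^2$.

*Reduction to (6).* Let $m=\lceil1/\varepsilon\rceil$. Round each $b_e$ down to a multiple of $\lambda/m$, and delete the edges rounded to zero. This changes $\Phi$ by at most $\varepsilon\lambda N^2$. Let $\mathcal I(k,t)=I(\xi;Y)$ in (6), with $Z$ independent of $(\xi,J)$. At $(k,t)=(K,1)$, the Gaussian entropy bound gives
$$I(\xi;Y|J)\le\tfrac12\sum_e\ln(1+C\Delta_ee^{2b_e})=O(N^2).$$
Hence $I(\xi;J)\ge\mathcal I(K,1)-O(N^2)$.

*Interpolation.* Conditioning on $\xi^k$, and using the I-MMSE identity [15], we get
$$\mathcal I(k,t)-\mathcal I(k-1,t)=f([N])\ln2,\qquad\partial_t\mathcal I=\sum_eb_e(1-p_e).$$
Both quantities are nonnegative. Extend $\mathcal I$ linearly between integer values of $k$. Integrate along the lines $k=s+tK$ for $\varepsilon\le t\le1-\varepsilon$, and average over $s\in[0,\varepsilon K]$. This yields
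$$\mathcal I(K,1)\ge(1-2\varepsilon)\operatorname{Av}\Big[Kf([N])\ln2+\sum_eb_e(1-p_e)\Big]-o(N^2).\tag{9}$$
Here $\operatorname{Av}$ averages over these $t$ and over the integers $tK<k\le(t+\varepsilon)K$.

*Most neurons are good.* Subtract the increment identities with and without the edges at $i$. At fixed $t$, the sum over $k\le K$ of $I(\xi^k;Y_i|Y_{-i})$ then telescopes to $I(\xi;Y_i|Y_{-i})$ evaluated at $k=K$. This is at most $N(\lambda+1)$. Thus $\operatorname{Av}I(\xi^k;Y_i|Y_{-i})\le3/\varepsilon^2$.

Write (6) as $Y_e=e^{tb_e}X_e+Z_e$. The standard derivative of the minimum mean squared error [16] is
$$-\partial_t\sum_e\mathbb E\operatorname{Var}(X_e|Y)=\sum_{e,e'}2b_{e'}e^{2tb_{e'}}\,\mathbb E\operatorname{Cov}(X_e,X_{e'}|Y)^2 .$$
We have $\operatorname{Var}X_e\le1$ and, for large $\lambda$, $b_{e'}\ge1$. Therefore, for every $k$,
$$\int_0^1\sum_i\mathbb E\|\operatorname{Cov}(Z_i|Y)\|_F^2\,dt\le e^{4\lambda}N^2 .$$
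With $\Lambda=3/\varepsilon^3$, Markov's inequality shows that the average number of neurons that are not $\Lambda$-good is at most $(\varepsilon+o(1))N$.

*From neurons to a cut.* Fix $(k,t)$. Apply Lemma 1 to $f$ with unit weights, obtaining $v\in[0,1]^N$. Let $i$ be good and let $S$ be an upper level set of $v$. Group the neighbours of $i$ outside $S$ into classes $T_1,T_2,\dots$ of decreasing precision.

Apply Proposition 5 to each $T_l$, with $U=S\cup T_{<l}$ and $\varepsilon'=\varepsilon/m$. Summing the first $l$ inequalities gives
$$\sum_{j\in T_{\le l}}p_{ij}\le f(S\cup T_{\le l})-f(S)+\varepsilon N\le\sum_{j\in T_{\le l}}v_j+\varepsilon N .$$
The second step uses the equality on $S$ in Lemma 1. By summation by parts, with $b_{ij}=0$ off $E$,
$$\sum_{j\notin S}b_{ij}p_{ij}\le\sum_{j\notin S}b_{ij}v_j+\varepsilon\lambda N.\tag{10}$$
For a neuron that is not good, (10) holds with error $\lambda N$.

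Add (10) for $S=\{v>v_i\}$ and for $S=\{v\ge v_i\}$, and sum over $i$. An edge with $v_j<v_i$ is counted twice from $i$ and never from $j$. An edge with $v_j=v_i$ is counted once from each end. Hence
$$\operatorname{Av}\sum_eb_ep_e\le\operatorname{Av}\sum_{\{i,j\}\in E}b_{ij}\min(v_i,v_j)+O(\varepsilon)\lambda N^2 .$$
Finally $f([N])=\sum_iv_i$. With $S_\theta=\{v\ge\theta\}$,
$$K\ln2\sum_iv_i+\sum_{\{i,j\}\in E}b_{ij}\big(1-\min(v_i,v_j)\big)=\int_0^1\Big[K|S_\theta|\ln2+\sum_{e\not\subseteq S_\theta}b_e\Big]d\theta\ge\Phi(K).$$
Insert this into (9) and use $\Phi\le\lambda N^2$.

### Upper bound

For every $S$ we have $I(\xi;J)\le K|S|\ln2+I(\xi;J|\xi_S)$. It suffices to prove
$$I(\xi;J|\xi_S)\le\sum_{e\not\subseteq S}b_e+O(N^2).\tag{11}$$
Use the reference law under which the $J_e$ are independent, with law $\mathcal N(G_e,\Delta_e)$ if $e\subseteq S$ and $\mathcal N(0,1)$ otherwise. Its cross-entropy is at most $-\sum_{e\subseteq S}b_e+O(N^2)$. In setting (F), the read-out noise gives the differential entropy bound $h(J|\xi)\ge-\sum_eb_e$, and (11) follows.

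In setting (G), order the neurons by increasing $\rho_i$, and reveal the vectors $J^{(i)}=(J_{ij})_{j<i}$ in turn. Let $\mathcal A_i$ be the event that each vector $\xi_j+\sqrt{\rho_j}\chi_j$ with $j<i$ is at distance at least $\sqrt K/2$ from the span of its predecessors. Since $K\ge2N$, the Hanson–Wright inequality gives $\mathbb P(\mathcal A_i^c)\le2Ne^{-cK}$.

Given $(\xi,\chi_1,\dots,\chi_{i-1})$, the vector $J^{(i)}$ is Gaussian and independent of the earlier couplings. On $\mathcal A_i$ its successive conditional variances are at least $\rho_i/4+\tau_{ij}\ge\Delta_{ij}/12$. Condition on the indicator of $\mathcal A_i$, and compare with the reference law on that event:
$$I(\xi;J^{(i)}|\xi_S,J^{(<i)})\le\ln2+\mathbb P(\mathcal A_i^c)NK+\sum_{j<i,\ \{i,j\}\not\subseteq S}b_{ij}+O(N).$$
Summing over $i$ proves (11). ∎

## D Proof of Theorem 2

Put $\lambda=\frac12\ln(1/\rho)$ and $S=S_\kappa$. We use Theorem 1 with a constant multiple of $\lambda$. Unless stated otherwise, $o(\cdot)$ now refers to $N\to\infty$ followed by $\rho\to0$.

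The cost in (2) is affine in the number of neurons chosen from each layer, so it is minimized by a union of layers. Thus
$$\Phi(K)=\lambda N^2\Big(\min_{S'}\{\kappa n(S')+W(\mathrm{all})-W(S')\}+o(1)\Big),$$
and $S$ is the unique minimizer on the right.

### Part 1: reconstruction

Let $\xi'$ be a posterior sample. The pair $(\xi,\xi')$ is exchangeable, and
$$\mathbb E\big(G_e(\xi)-G_e(\xi')\big)^2\le8\Delta_e.\tag{12}$$
We use only these facts and invariance under permutations within layers. They also hold for (1) without read-out noise. Write $s_i=(\xi_i,\xi_i')\in\{\pm1\}^{2K}$.

*Step 1: two nearly independent neurons.* Choose a small $\theta>0$. Let $T$ be a set of neurons in the layers of $S$, containing at least a fraction $1-2\theta$ of each. By uniqueness and continuity, the limiting minimum cut of the subnetwork $T$ is attained at all of $T$. By (12), we may apply the lower bound of Theorem 1 to the archetypes $\xi'_T$ and the couplings $G(\xi_T)$. This gives, uniformly in $T$,
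$$0\le H(s_T)-K|T|\ln2=H(\xi'_T|\xi_T)=o(\lambda N^2).\tag{13}$$

Take linked layers $A,B\in S$, and neurons $i\in A\setminus T$ and $j\in B\setminus T$. The information $I(s_i;s_j|s_T)$ is minus the mixed second difference of (13) in $|T\cap A|$ and $|T\cap B|$. Sum it over fractions between $1-2\theta$ and $1-\theta$ in both layers. The sum telescopes to $o(\lambda N^2)$, so some such $T$ satisfies
$$I(s_i;s_j|s_T)=o(\lambda).\tag{14}$$
Independence of the rows of $\xi$ gives $\sum_{l\notin T}I(\xi_l;s_T)\le H(\xi'_T|\xi_T)$. By symmetry, each of $\xi_i,\xi_i',\xi_j,\xi_j'$ has information $o(K)$ with $s_T$.

*Step 2: their covariances are orthogonal.* For each $l\notin T$, apply Lemma 2 in dimension $2K$, with parameter $\alpha$, to the law of $s_l$ given $s_T$. Draw the labels $\Theta_l$ with independent randomness, and let $\Sigma_l=\operatorname{Cov}(s_l|s_T,\Theta_l)$. Set
$$D=\operatorname{diag}(I_K,-I_K),\qquad\mathcal V=\operatorname{tr}(D\Sigma_iD\Sigma_j)/(2K).$$
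By (12), the event $\mathcal E=\{|s_i\cdot Ds_j|\le\Delta_{AB}^{1/4}\sqrt{2K}\}$ has probability $1-o(1)$.

Let $\mathbb Q$ make $(s_i,\Theta_i)$ and $(s_j,\Theta_j)$ independent given $s_T$. Lemma 3(b) gives
$$\limsup_{N\to\infty}\mathbb Q(\mathcal E,\ \mathcal V\ge\varepsilon)\le C_0\Delta_{AB}^{1/4}/\sqrt\varepsilon .$$
This is exponentially small in $\lambda$. By (5) and (14), $\mathbb P(\mathcal V\ge\varepsilon)\to0$. Since $\mathcal V\le1/\alpha$, we conclude that $\mathbb E\mathcal V\to0$.

*Step 3: a common approximate isometry.* For vectors or matrices, write $X\approx X'$ if $\mathbb E\|X-X'\|_F^2/K\to0$ as $N\to\infty$, then $\rho\to0$, then $\alpha\to0$.

We have $I(\xi_i;s_T,\Theta_i)\le4\alpha K+o(K)$. Marton's inequality [17] couples any law on $\{\pm1\}^K$ with the uniform law, at mean Hamming distance at most $\sqrt{K\,\mathrm{KL}/2}$. Hence $\xi_i\approx\tilde\xi_i$, where $\tilde\xi_i$ is uniform given $(s_T,\Theta_i)$.

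Let $\bar m$ and $\Gamma$ be the conditional mean and covariance of $\xi_i$. Any coupling with a centred isotropic vector has mean squared distance at least $|\bar m|^2+\|\Gamma^{1/2}-I\|_F^2$. So $\bar m\approx0$ and $\Gamma^{1/2}\approx I$. The same holds for $\xi_i'$, $\xi_j$ and $\xi'_j$.

Let $P_i,P_i'$ be the upper and lower $K\times2K$ blocks of $\Sigma_i^{1/2}$. Polar decomposition gives $P_i\approx U_i$ and $P_i'\approx U_i'$, where $U_i$ and $U_i'$ have orthonormal rows. Moreover,
$$2K\mathcal V=\|P_i^{\mathsf T}P_j-P_i'^{\mathsf T}P_j'\|_F^2 .$$
By Cauchy–Schwarz, the expected trace norm of $U_i^{\mathsf T}U_j-U_i'^{\mathsf T}U_j'$, divided by $K$, tends to zero. Its operator norm is at most $2$, so $U_i^{\mathsf T}U_j\approx U_i'^{\mathsf T}U_j'$.

Define the contraction $R_i=U_i'U_i^{\mathsf T}$. Multiply the last relation on the right by $U_j^{\mathsf T}$, and on the left by $U_i'$ or by $U_i$. This gives $R_i\approx R_j$ and $R_i^{\mathsf T}R_j\approx I$, and hence $R_i^{\mathsf T}R_i\approx I$. Since $\|U_i'-R_iU_i\|_F^2=K-\|R_i\|_F^2$, we obtain $P_i'\approx R_iP_i$. Therefore
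$$\xi_i'\approx R_i\xi_i\approx R_i\tilde\xi_i.\tag{15}$$

*Step 4: the isometry is a signed permutation.* We use an elementary case of the Friedgut–Kalai–Naor theorem [18]. By (15), for most rows $o$ of $R_i$, the variable $|o\cdot\tilde\xi_i|$ is close to $1$ in conditional mean square. Its moments are bounded, so the conditional expectation
$$\mathbb E\big((o\cdot\tilde\xi_i)^2-1\big)^2=(|o|^2-1)^2+2\Big(|o|^4-\sum_\nu o_\nu^4\Big)$$
is also small. Thus most rows are close to signed coordinate vectors. As $R_i^{\mathsf T}R_i\approx I$, almost every coordinate occurs. Hence $R_i\approx\Pi_i$ for the nearest signed permutation matrix $\Pi_i$. It follows that $\xi_i'\approx\Pi_i\xi_i$ and $\Pi_i\approx\Pi_j$, and likewise $\xi'_j\approx\Pi_j\xi_j$.

These estimates hold for every pair $i\in A\setminus T$, $j\in B\setminus T$. Fix one such $j_0$ and put $\Pi=\Pi_{j_0}$. Then $\xi_l'\approx\Pi\xi_l$ for all $l\in(A\cup B)\setminus T$.

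By exchangeability, $A\setminus T$ may be regarded as a uniform sample of at least $\theta N_A$ neurons. Hoeffding's inequality shows that all $K^2$ normalized overlaps between archetypes of $\xi$ and $\xi'$ agree, up to $o(1)$, on this sample and on $A$. The same holds for $B$. So $\Pi$ matches $\xi$ with $\xi'$ on all of $A\cup B$.

Distinct archetypes are nearly orthogonal on every layer. The permutations obtained from two links sharing a layer therefore agree on all but $o(K)$ indices. Finally, every layer of $S$ has a neighbour in $S$, since otherwise removing it would lower the cut. This proves part 1.

### Part 2: blackout

Let $N_S$ be the number of neurons in the layers of $S$. Take $k=\lfloor\theta K\rfloor$, with $\theta>0$ so small that $S$ remains the unique minimizer at $\kappa(1-\theta)$.

Given the first $k$ archetypes, subtract their noiseless contribution from $J$ and rescale. The result satisfies the hypothesis of the lower bound in Theorem 1 for the remaining $K-k$ archetypes. Independence and exchangeability of the archetypes then give
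$$kI(\xi^1;J)\le I(\xi^{\le k};J)=I(\xi;J)-I(\xi^{>k};J|\xi^{\le k})\le\Phi(K)-\Phi(K-k)+o(\lambda N^2).$$
Hence $I(\xi^1;J)\le N_S\ln2+o(N)$.

By part 1 and Fano's inequality, $I(\xi_S^1;J)\ge N_S\ln2-o(N)$, because specifying an index and a sign costs only $\ln(2K)$ per layer. Therefore $I(\xi^1_{S^c};J|\xi^1_S)=o(N)$. The chain rule gives the stated information bound for every $A\notin S$.

Any binary estimate $\sigma$ satisfies
$$\mathbb E\,\sigma\cdot\xi_A^1/N_A\le\sqrt{2I(\xi_A^1;\sigma)/N_A}.$$
Choosing the best of $K$ outputs, and its sign, adds at most $\ln(2K)$ to this information. Hence $m_A\to0$. ∎
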